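# Imitation across many persistent coalitions sustains dominated cooperation for a stretched-exponential time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dividing a population into coalitions can let players who only imitate behave like players who know the game. This seems to offer little when contributing is strictly dominated, since informed players then defect. We ask what changes when coalitions keep their members instead of being redrawn. We study $m$ disjoint coalitions of size $N$, with random initial strategies, whose members imitate anyone in the population by Fermi pairwise comparison, without mutation or exit. The private return to a contribution may be any Lipschitz function of the coalition's cooperation level that lies strictly between zero and the cost. In an infinite population, informed players fall to any given positive level of cooperation in bounded time, and imitators in redrawn coalitions do so in time $O(\sqrt N)$. We prove that, as $N\to\infty$ with $(\log m)/\sqrt N\to\infty$, persistent coalitions need time $\exp\{(I+o(1))\sqrt N\}$, where $I$ is an explicit integral. Players keep changing strategy at an undiminished rate throughout. Cooperation is held up by a thin tail of successful coalitions, which the dynamics creates and whose shape we determine.

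## 1. Introduction

People who contribute to a public good often do not know what their contribution returns. They can still see who is doing well and copy them, and what they learn depends on how the population is divided into groups.

Vasconcelos, Hannam, Levin and Pacheco [1] made this precise by comparing *informed* players, who compute the gain from switching strategy, with *uninformed* players, who compare payoffs. The two dynamics differ by a term $K$, interpreted as the cost of lacking information. With a single coalition, $K$ cancels the whole return to contributing. With small coalitions in an infinite population it vanishes, and uninformed players recover the informed outcome.

That analysis averages payoffs over all the coalitions that could be drawn from the membership, so a coalition has no history. Many real coalitions have stable memberships. The members of a successful one have little reason to imitate, while everyone else has reason to imitate them. *If coalitions persist, for how long can uninformed players keep up cooperation that informed players would abandon?*

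Earlier work indicates that persistence matters. Local imitation can protect altruists [2], and Choi [3] found local interaction with global learning to be the most favourable of four group structures. Closest to our setting, Artiges et al. [4] studied fixed groups with population-wide proportional imitation. Through phase-space analysis and simulation they found metastable states, all of which contain a fully cooperative group. In multilevel selection, where whole groups reproduce, survival is likewise decided by the groups near full cooperation [5,6]. It is also known that noise in realised payoffs weakens selection [7,8]. To our knowledge, the lifetime of cooperation in randomly formed persistent groups has not been determined.

*We show that, for many large persistent coalitions, this lifetime is exponential in the square root of coalition size, and we find the constant in the exponent.* The result holds at every fixed intensity of selection and for linear and nonlinear benefits. It requires neither group reproduction nor a fully cooperative group. We describe the model, give the benchmarks, state the result and its mechanism, and discuss its limits. The proofs are in Methods.

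## 2. Model

A population of $Z=mN$ players is divided into $m$ disjoint coalitions of size $N$. Membership never changes. Each player either cooperates (C) or defects (D), and payoffs are measured in units of the cost of contributing. In a coalition with $k$ cooperators,

$$\Pi_D=g_k,\qquad \Pi_C=g_k-1,\qquad g_k=N\int_0^{k/N}r(z)\,dz. \tag{1}$$

Here $r:[0,1]\to(0,1)$ is a fixed Lipschitz function. It is the private marginal return, written $R(\varepsilon_1+\varepsilon_2)$ in [1]. Since $r<1$, defection is strictly dominant. Since $Nr>1$ for large $N$, every contribution benefits the coalition as a whole. Membership fees and spillovers shared equally by everyone cancel in payoff comparisons and are omitted.

Initially each player cooperates independently with probability $x_0\in(0,1)$. Each player revises at rate one. She picks a model uniformly from the whole population and copies the model's strategy with probability $F(\Pi_{\rm model}-\Pi_{\rm own})$, where

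$$F(u)=(1+e^{-\beta u})^{-1}$$

and $\beta>0$ is fixed. There is no mutation.

Let $p_k$ be the fraction of coalitions with $k$ cooperators, and let $x=\sum_k kp_k/N$ be the level of cooperation. Such a coalition gains and loses a cooperator at the rates

$$b_k=\frac{N-k}{N}\sum_j jp_jF(g_j-g_k-1),\qquad d_k=\frac kN\sum_j(N-j)p_jF(g_j-g_k+1). \tag{2}$$

We also allow $m=\infty$. This means the solution of

$$\dot p_k=\Psi_k(p):=b_{k-1}p_{k-1}+d_{k+1}p_{k+1}-(b_k+d_k)p_k \tag{3}$$

started from the binomial distribution $p^{\rm Bin}$ with parameters $N$ and $x_0$.

For $0<x_1<x_0$, the *lifetime* $t(x_1)$ is the first time at which $x\le x_1$.

## 3. Informed players and redrawn coalitions

Three infinite-population models serve as benchmarks.

- *Informed players* who meet a model of the other type switch with probability $F$ of their own gain from switching.
- *Uninformed players with averaged payoffs* compare expected payoffs over randomly drawn coalitions, as in [1].
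- *Uninformed players in redrawn coalitions* compare realised payoffs, but their co-players are drawn afresh before each comparison.

**Proposition 1.** *In the first two models $t(x_1)$ is bounded independently of $N$. In the third, $t(x_1)=O(\sqrt N)$.*

The third model has the same payoff noise as ours has initially. It differs only in that coalitions do not persist.

## 4. Uninformed players in persistent coalitions

### 4.1. The lifetime of cooperation

Writing $r=r(z)$, define

$$\kappa(z)=\sum_{i\in\mathbb Z}\big[F(ir+1-r)-F(ir-1+r)\big],\qquad I(x)=\int_x^{x_0}\frac{dz}{\sqrt{\kappa(z)\,z(1-z)}}. \tag{4}$$

The function $\kappa$ is positive and Lipschitz, so $I(0)$ is finite. When $2/r$ is an integer the sum telescopes to $2(1-r)/r$, whatever the value of $\beta$. Thus $\kappa$ measures the temptation to defect relative to the return. For $0<s<I(0)$, let $X(s)\in(0,x_0)$ be the solution of $I(X(s))=s$.

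**Theorem.** *Fix $r$, $\beta$ and $x_0$ as in Section 2. Let $N\to\infty$ with $(\log m)/\sqrt N\to\infty$, allowing $m=\infty$. The following limits hold in probability.*

*(i) For every $x_1\in(0,x_0)$,*

$$\frac{\log t(x_1)}{\sqrt N}\to I(x_1).$$

*(ii) For every $s\in(0,I(0))$, the level of cooperation at time $e^{s\sqrt N}$ tends to $X(s)$.*

*(iii) At that time, for every $z\in(X(s),x_0)$, the fraction of coalitions with at least $Nz$ cooperators is*

$$\exp\{-(s-I(z)+o(1))\sqrt N\}.$$

For a linear benefit, $\kappa$ is constant and (ii) becomes

$$x(t)=\sin^2\!\Big(\arcsin\sqrt{x_0}-\tfrac12\sqrt{\kappa/N}\,\log t\Big)+o(1),\qquad t=e^{s\sqrt N},\quad 0<s<I(0).$$

*Cooperation therefore declines with the logarithm of time.* In particular, by (i), it suffers no macroscopic loss in any time polynomial in $N$.

### 4.2. What holds cooperation up

The delay is caused neither by a cooperative equilibrium nor by inactivity.

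**Proposition 2.** *Equation (3) has no rest point with $0<x<1$. In every state, the rate of strategy changes per player is exactly $x(1-x)$.*

The following heuristic describes the mechanism. Let $T_k$ be the fraction of coalitions with at least $k$ cooperators, and put $\nu_k=k(N-k)/N$ and $\kappa_k=\kappa(k/N)$. The members of a coalition with $k$ cooperators essentially copy only players in coalitions doing at least as well as their own. Their coalition therefore changes at a rate of order $NT_k$.

Comparisons with much better coalitions push it upwards, because those coalitions contain more cooperators. Comparisons with nearly equal coalitions push it downwards, because there the defector's advantage decides the outcome. If the tail is locally proportional to $e^{-hk}$, with $h$ of order $N^{-1/2}$, the net effect is

$$\dot T_k\approx T_k^2\,(1-\kappa_k\nu_kh^2).$$

The two effects balance at the slope

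$$h_k^*=(\kappa_k\nu_k)^{-1/2}. \tag{5}$$

At time $t$, coalitions with $T_k\ll1/(Nt)$ have not yet moved and still have cooperation level $x_0+o(1)$. Below them the tail has relaxed to the slope (5). The bulk of the population lies where this tail reaches order one. Hence $\log t\approx\sum_{Nx<k<Nx_0}h_k^*\approx\sqrt N\,I(x)$.

Ageing caused by rare, slowly changing states is familiar from trap models and population models [9,10]. The influence of the upper tail on an imitating population is familiar from models of knowledge diffusion [11]. Here both arise from payoff comparison alone.

## 5. Discussion

With payoffs averaged over coalitions, coalition structure brings uninformed players closer to informed behaviour [1]. With persistent coalitions, uninformed players can keep cooperating for far longer than informed players would. They copy successful cooperators without asking whether the success came from the model's own contribution or from her partners. Proposition 1 shows that this confusion alone buys at most a time of order $\sqrt N$. Persistence turns it into a time exponential in $\sqrt N$.

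This also gives non-overlapping coalitions a role. Vasconcelos et al. caution that decentralisation without overlap may provide too little incentive to cooperate. Our result concerns retaining cooperation, and it does not show that persistence creates cooperation where there is none. For retention, however, stable membership is valuable. Equation (4) also shows that weak temptation at any level on the way down lengthens the lifetime.

The result has limits. It is asymptotic, and we make no numerical claim for moderate $N$. It requires very many coalitions. Some requirement of this kind is unavoidable for (iii), because a nonzero fraction of coalitions is at least $1/m$. The requirement is nevertheless much weaker than the presence of a fully cooperative group: for $m\approx e^{N^{2/3}}$, Hoeffding's inequality shows that, with probability tending to one, every coalition starts at level $x_0+o(1)$. We have not treated mutation, exit, slow turnover of members, or overlap. How much of each the tail can withstand is open.

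## 6. Methods

### 6.1. Proofs of the propositions

*Proposition 1.* Put $\delta=1-\max r$ and $\gamma=F(\delta)-F(-\delta)>0$. Switching to C always loses at least $\delta$. In the first two models this gives $\dot x\le-\gamma x(1-x)$.

In the third model, with $j$ and $k$ independent and binomial with parameters $N-1$ and $x$,

$$\dot x=x(1-x)\,\mathbb E\big[F(g_{j+1}-1-g_k)-F(g_j-g_{k+1}+1)\big].$$

The bracket is always negative, and it is at most $-\gamma$ when $j=k$. By Chebyshev's inequality, at most $3\sqrt N$ values carry probability at least $3/4$. Cauchy–Schwarz then gives $\mathbb P(j=k)\ge3/(16\sqrt N)$. Integrating the differential inequalities proves the claims. ∎

*Proposition 2.* At a rest point with $0<x<1$ we have $b_kp_k=d_{k+1}p_{k+1}$, and all $p_k$ are positive. With $D_k=(N-k)p_k$ and $C_k=(k+1)p_{k+1}$ for $0\le k<N$, this reads

$$\sum_jD_kC_jF(g_{j+1}-1-g_k)=\sum_jC_kD_jF(g_j-g_{k+1}+1).$$

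If $k$ maximises $C_k/D_k$, each term on the left is smaller than the corresponding term on the right, a contradiction.

Since $F(u)+F(-u)=1$, each of the $Z^2x(1-x)$ pairs of a cooperator and a defector produces a strategy change at rate $1/Z$. This gives the second claim. ∎

### 6.2. Reduction to a deterministic problem

The rest of Methods proves the theorem. Fix $s\in(0,I(0))$ and put $t_*=e^{s\sqrt N}$. Fix $\eta\in(0,1)$ small enough that

$$(1-\eta)I(z_1)=s+\eta$$

has a solution $z_1\in(0,x_0)$. Throughout, $N$ is large. Implied constants, and positive constants written $c$, depend only on $r,\beta,x_0,s,\eta$. Set

$$\lambda=N^{-1/40},\qquad \omega=\min\Big\{N^{1/20},\big((\log m)/\sqrt N\big)^{1/4}\Big\}\to\infty,\qquad \zeta=e^{-\omega^3\sqrt N}.$$

An *approximate solution* is a continuous, piecewise $C^1$ path of strictly positive probability vectors on $[0,t_*]$ such that

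$$\|p(0)-p^{\rm Bin}\|_1\le\zeta,\qquad \|\dot p-\Psi(p)\|_1\le\zeta. \tag{6}$$

Dots denote left derivatives. For $m=\infty$, the solution of (3) is such a path.

For finite $m$ we use the usual martingale decomposition [12]. Write $\hat p$ for the random process, and put

$$\tilde p(t)=p^{\rm Bin}+\int_0^t\Psi(\hat p(u))\,du.$$

Each $\hat p_k-\tilde p_k$ is a martingale with initial second moment at most $1/m$. Its jumps have size $1/m$ and occur at rate at most $mN$, so its second moment at $t_*$ is at most $(1+Nt_*)/m$. By Doob's inequality, $|\hat p_k-\tilde p_k|\le m^{-1/4}$ for all $k$ and all $t\le t_*$, except with probability at most $(N+1)(1+Nt_*)/\sqrt m\to0$.

On that event put

$$p_k=(1-m^{-1/5})\tilde p_k+\frac{m^{-1/5}}{N+1}.$$

This vector is strictly positive, and $\|p-\hat p\|_1=O(m^{-1/5})$. The map $\Psi$ is $O(N)$-Lipschitz in $\ell^1$ on probability vectors, and $Nm^{-1/5}=o(\zeta)$. So $p$ is an approximate solution within distance $\zeta$ of $\hat p$. It therefore suffices to prove estimates that are uniform over approximate solutions.

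### 6.3. Six inequalities that imply the theorem

Write $\nabla u_k=u_{k+1}-u_k$, and define

$$T_k=\sum_{j\ge k}p_j,\qquad U_k=\sum_{j>k}T_j,\qquad \tau_k=-\log T_k,\qquad h_k=\nabla\tau_k,$$

$$q_k=\frac{p_k}{T_k}=1-e^{-h_k},\qquad y_k=\log(q_k+1/N),\qquad w_k=\nabla y_k,\qquad v_k=\nabla w_k.$$

Note that $U_k=\sum_{j\ge k}(j-k)p_j\le NT_k$. Put

$$k_0=\lfloor Nx_0\rfloor,\qquad k_1=\lfloor Nz_1\rfloor,\qquad k_+=k_0+\lfloor\omega N^{3/4}\rfloor,\qquad J=\{\lfloor k_1/2\rfloor,\dots,k_+\}.$$

Let $\theta_j=(1-\eta)h_j^*$ for $k_1\le j\le k_0$, and let $\theta_j=\theta_{k_1}\exp\{-(k_1-j)N^{-0.55}\}$ for $0\le j<k_1$. We use three barriers:

$$\sigma^{(0)}_k=N^{-2}(1+t/t_*)+\sum_{0\le j<k}\theta_j,$$

$$\sigma^{(1)}_k=N^{-1/4}(k-Nx_0)-\sqrt N,$$

$$\sigma^{(2)}_k=\log\frac{1+t}{N}-(1+\eta)\sum_{k\le j<k_+}h_j^*.$$

**Main estimate.** *For large $N$, every approximate solution satisfies the following on $[0,t_*]$.*

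- **(A1)** $\tau_l-\tau_k\le\lambda^4+\lambda^7(l-k)$ for $k\le l$ in $J$.
- **(A2)** $\lambda^{-6}w_k^2+y_k/(2\log N)\le1/2$ for $k\in J$.
- **(A3)** $\lambda^{-10}v_k^2+\lambda^{-6}w_k^2\le2$ for $k\in J$.
- **(A4)** $\tau_k\le\sigma_k^{(0)}$ for $0\le k\le k_0$.
- **(A5)** $\tau_k\ge\sigma_k^{(1)}$ and $\tau_k\ge\sigma_k^{(2)}$ for $k\in J$.
- **(A6)** $|\tau_k-\tau_k^{\rm Bin}|\le N^{-3}$ for $k_+-2N^{0.7}\le k\le k_++3$.

Inequalities (A4) and (A5) locate the distribution. The others keep it regular enough for the nonlocal rates (2) to be evaluated. Inequality (A1) adapts the two-point method of Kruzhkov, as developed in [13]. Inequalities (A2) and (A3) are discrete versions of the gradient estimates of Bernstein and Hamilton [14]. We use only the ideas of these methods and prove all the estimates below.

*Deduction of the theorem.* From (A4),

$$\tau_k\le3N^{-2}\qquad\text{for }k\le k_1-N^{0.6}. \tag{7}$$

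Since $x=N^{-1}\sum_{k\ge1}T_k$, it follows that $x(t)\ge z_1-o(1)$ for all $t\le t_*$.

For $X(s)<z<x_0$, Riemann sums in (A4) and (A5) give

$$s-(1+\eta)I(z)-o(1)\le\frac{\tau_{\lceil Nz\rceil}(t_*)}{\sqrt N}\le s+\eta-(1-\eta)I(z)+o(1).$$

Letting $\eta\to0$ proves (iii). In particular, $x(t_*)\le z+o(1)$ for each such $z$. Since $z_1\to X(s)$ as $\eta\to0$, we obtain (ii), together with $\min_{t\le t_*}x(t)\ge X(s)-o(1)$. Applying these facts with $s$ slightly below and slightly above $I(x_1)$ gives (i).

It remains to prove the main estimate. We show that all the inequalities are strict at time zero, and that none can be the first to become an equality.

### 6.4. The initial state and the edges

For the binomial distribution, $\log(p_{k+1}/p_k)=O(N^{-0.2})=O(\lambda^8)$ when $|k-Nx_0|\le2N^{0.8}$. For $|k-Nx_0|\le1.5N^{0.8}$, summing $N^{0.2}$ consecutive terms gives $q_k=O(\lambda^8)$. Consequently $\nabla\log q_k=\nabla\log p_k+h_k=O(\lambda^8)$ there. For $k\le Nx_0-N^{0.8}$, Hoeffding's inequality gives $\tau_k\le2e^{-2N^{0.6}}$. Hence the binomial distribution satisfies

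$$h_k,\ w_k,\ v_k=O(\lambda^8)\qquad(k\le k_++3). \tag{8}$$

The central limit theorem, Stirling's formula and Hoeffding's exponential-moment bound give, respectively,

$$\tau^{\rm Bin}_{k_0}=O(1),\qquad \tau^{\rm Bin}_{k_++3}=O(\omega^2\sqrt N),\qquad \tau_k^{\rm Bin}\ge\sigma_k^{(1)}+\tfrac78\sqrt N. \tag{9}$$

Also $p^{\rm Bin}_{j+1}/p^{\rm Bin}_j\le1-cN^{-1/4}$ for $j\ge k_0+N^{3/4}$, so

$$h_k^{\rm Bin}\ge cN^{-1/4}\qquad(k_0+N^{3/4}\le k<N). \tag{10}$$

By (6) and (9), $|\tau_k(0)-\tau_k^{\rm Bin}|\le\sqrt\zeta$ for $k\le k_++3$. We have $\sigma_k^{(0)}\ge N^{-2}$ everywhere, $\sigma_k^{(0)}\ge c\sqrt N$ for $k\ge Nx_0-N^{0.8}$, and $\sigma_k^{(2)}(0)<0$. Thus (A1)–(A6) are all strict at time zero.

Suppose that $t\le t_*$ is the first time at which one of them becomes an equality. We call this a *contact*. All six inequalities hold on $[0,t]$, and we first draw some consequences.

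*The error in (6) is negligible.* By (A6) and (9), $T_k\ge e^{-O(\omega^2\sqrt N)}$ for $k\le k_++3$. The error in (6) therefore changes the time derivative of each quantity in (A1)–(A6) by at most $\sqrt\zeta$. Each contradiction below has a margin of at least $T_k/N$ or $N^{-2}/(2t_*)$, and both are much larger than $\sqrt\zeta$. We may therefore compute derivatives from (3), which gives

$$\dot\tau_k=d_k(1-e^{-h_k})-b_{k-1}(e^{h_{k-1}}-1). \tag{11}$$

*The edges are regular.* By (7), (A6) and (8),

$$h_k,\ w_k,\ v_k=O(\lambda^8)\quad\text{if }k\le k_1-2N^{0.6}\ \text{ or }\ k_+-2N^{0.7}\le k\le k_+. \tag{12}$$

*The slope is small everywhere.* Since $y_k\ge-\log N$, inequalities (A2) and (A3) give

$$|w_k|\le\lambda^3,\qquad |v_k|\le2\lambda^5\qquad(k\in J). \tag{13}$$

Given $k\in J\setminus\{k_+\}$, take $\lfloor\lambda^{-3}\rfloor$ consecutive sites of $J\setminus\{k_+\}$ that include $k$. At each of them $q_j+1/N\ge q_k/e$, by (13). By (A1), the sum of the $h_j\ge q_j$ over these sites is at most $2\lambda^4$. Together with (12), this gives

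$$q_k,\ h_k=O(\lambda^7)\qquad(0\le k\le k_+). \tag{14}$$

*There is no contact in (A6).* By (A5), the mass at sites $j\ge k_+-3N^{0.7}$ is at most $e^{-(\omega-2)\sqrt N}$. For $k\ge k_+-2N^{0.7}-1$, every lower site enters (2) with $F=O(e^{-cN^{0.7}})$. Hence $b_k+d_k\le e^{-\omega\sqrt N/2}$ for these $k$.

In the range of (A6) we have $h_{k-1}\le1$, by (14), (A6) and (8). Integrating (11), now including the error from (6), gives

$$|\tau_k-\tau_k^{\rm Bin}|\le\sqrt\zeta+t_*\big(3e^{-\omega\sqrt N/2}+\sqrt\zeta\big)<N^{-3}.$$

Call a site *interior* if $k_1-2N^{0.6}\le k\le k_+-N^{0.7}$. By (12), a contact in (A2) or (A3) can occur only at an interior site.

### 6.5. The rates at interior sites

**Lemma.** *Assume (A1)–(A6). At sites $k$ within a bounded distance of the interior,*

$$b_k,d_k\asymp NT_k,\qquad \nabla b_k,\nabla d_k=O(\lambda^7NT_k),\qquad \nabla^2b_k,\nabla^2d_k=O(\lambda^{10}NT_k). \tag{15}$$

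*Moreover, for every $\theta\in(0,\lambda^7]$ there are positive numbers $a_k,a_k'\asymp NT_k$ such that the right side of (11) equals*

$$a_k(h_k-\theta)+a_k'(\theta-h_{k-1})+(1-e^{-\theta})V_k, \tag{16}$$

*where*

$$V_k=\kappa_k\nu_k\theta T_k-\big(1+(1-k/N)\theta\big)U_k+O\big((1+N\lambda^5\theta)T_k\big). \tag{17}$$

*Proof.* Put $u_j=p_j+T_j/N=e^{y_j-\tau_j}$. By (13) and (14), $\nabla\log u=O(\lambda^3)$ and $\nabla^2\log u=O(\lambda^5)$ near $k$. Also $\nabla T_j/N=-p_j/N$. Hence, for $|j-k|\le2\log^2N$,

$$p_j=O(u_k),\qquad \nabla p_j=O(\lambda^3u_k),\qquad \nabla^2p_j=O(\lambda^5u_k),\qquad u_k=O(\lambda^7T_k). \tag{18}$$

In (2), write $j=k+i$ and split $F$ into the indicator $\mathbf 1_{i\ge0}$ and a remainder. The remainder is $O(e^{-c|i|})$. By (14), $p_{k+i}\le T_ke^{O(\lambda^7|i|)}$, so the remainders with $|i|>\log^2N$ contribute $O(T_k)$.

For $|i|\le\log^2N$ we have $g_{k+i}-g_k=i\,r(k/N)+O(i^2/N)$. Define

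$$\phi_i^\pm=F\big(i\,r(k/N)\pm1\big)-\mathbf 1_{i\ge0}.$$

In these terms we replace the remainder by $\phi_i^\pm$, and the weights $j$ and $N-j$ by $k$ and $N-k$. By (18), this costs $O(\lambda^7T_k\log^6N)=O(T_k)$. With sums over $|i|\le\log^2N$, we obtain

$$
\begin{aligned}
b_k&=\nu_kT_k+(1-k/N)U_k+\nu_k\sum_i\phi_i^-p_{k+i}+O(T_k),\\
d_k&=\nu_kT_k-(k/N)U_k+\nu_k\sum_i\phi_i^+p_{k+i}+O(T_k).
\end{aligned}\tag{19}
$$

When $k$ moves by a bounded amount, the changes in $\nu_k$, $k/N$, $U_k$ and $\phi_i^\pm$ contribute only $O(T_k)$. The upper bounds in (15) now follow from (18) and $\nabla T_k=-p_k$.

For the lower bounds, (2) gives $b_k\ge F(-1)\nu_kT_k$. By (10) and (A6), $T_{k_+}\le T_k/2$. The sites $k\le j<k_+$ therefore give $d_k\ge k(N-k_+)T_k/(4N)$. This proves (15).

Two telescoping sums in (4) show that $\sum_{i\in\mathbb Z}(\phi_i^+-\phi_i^-)=\kappa_k+2$. By (18),

$$p_{k+i}=p_k+i(p_k-p_{k-1})+O(i^2\lambda^5u_k).$$

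Using $T_{k-1}=T_k+p_{k-1}$ in (19), we find

$$d_k-b_{k-1}=(1+\kappa_k)\nu_kp_k-U_k+O\big(N|p_k-p_{k-1}|+N\lambda^5p_k+T_k\big),$$

$$b_{k-1}=\nu_kT_k+(1-k/N)U_k+O(\lambda^7NT_k).$$

Let $\Delta=|h_k-\theta|+|h_{k-1}-\theta|$. Both $p_k$ and $p_{k-1}$ equal $T_k(\theta+O(\theta^2+\Delta))$. Therefore

$$d_k-e^\theta b_{k-1}=V_k+O(NT_k\Delta),$$

with $V_k$ of the form (17). Finally, the right side of (11) is exactly

$$d_k(e^{-\theta}-e^{-h_k})+b_{k-1}(e^\theta-e^{h_{k-1}})+(1-e^{-\theta})(d_k-e^\theta b_{k-1}).$$

The first two terms are $(1+o(1))d_k(h_k-\theta)$ and $(1+o(1))b_{k-1}(\theta-h_{k-1})$. The error $O(\theta NT_k\Delta)$ from the last term can be absorbed into their coefficients, since $\theta=o(1)$. This proves (16). ∎

### 6.6. Regularity is preserved

*No contact in (A1).* Suppose that equality holds for $k<l$. Put $\theta=\lambda^7$ and $n=l-k$. Comparing with the pairs $(k+1,l)$ and $(k,l-1)$ gives $h_k\ge\theta$ and $h_{l-1}\ge\theta$. By (12), both $k$ and $l$ are then interior. Comparing with $(k-1,l)$ and $(k,l+1)$ gives $h_{k-1}\le\theta$ and $h_l\le\theta$. So (16) yields

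$$\dot\tau_l-\dot\tau_k\le(1-e^{-\theta})(V_l-V_k).$$

We have $T_l=T_ke^{-\lambda^4-\theta n}$ and $\kappa_l\nu_l\le\kappa_k\nu_ke^{O(n/N)}$. The first terms of (17) therefore contribute at most $-cN\lambda^{11}T_k$ to $V_l-V_k$.

For $k<j\le l$, inequality (A1) for the pair $(j,l)$ gives $T_j\le T_ke^{-\theta(j-k)}$. Hence $U_k-U_l\le T_k/\theta$. The second terms of (17) thus contribute at most

$$2(U_k-U_l)+\theta nU_l/N\le2T_k/\theta+\theta nT_l=O(\lambda^{-7}T_k).$$

The error terms contribute $O(N\lambda^{12}T_k)$. Since $N=\lambda^{-40}$, the first contribution dominates, and $\dot\tau_l-\dot\tau_k\le-T_k$. At a first contact this derivative would be nonnegative.

*No contact in (A2) or (A3).* From (11) and $\dot q_k=(1-q_k)\nabla\dot\tau_k$,

$$\dot q_k=A_k^+(q_{k+1}-q_k)+A_k^-(q_{k-1}-q_k)+q_kG_k,$$

where

$$A_k^+=(1-q_k)d_{k+1},\qquad A_k^-=\frac{b_{k-1}}{1-q_{k-1}},\qquad G_k=(1-q_k)\nabla d_k-\nabla b_{k-1}.$$

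Dividing by $q_k+1/N$ gives

$$\dot y_k=A_k^+(e^{w_k}-1)+A_k^-(e^{-w_{k-1}}-1)+E_k,\qquad E_k=(1-e^{-y_k}/N)G_k. \tag{20}$$

Let $k$ be interior, and put $\rho=NT_k$. By (13)–(15), near $k$ we have

$$A^\pm\asymp\rho,\qquad \nabla A^\pm=O(\lambda^7\rho),\qquad E=O(\lambda^7\rho),\qquad \nabla E=O(\lambda^{10}\rho).$$

Set $\alpha_k^+=A_k^+e^{w_k}$ and $\alpha_k^-=A_k^-e^{-w_{k-1}}$, and define

$$\mathcal Lf_k=\alpha_k^+(f_{k+1}-f_k)+\alpha_k^-(f_{k-1}-f_k).$$

Then $\alpha^\pm\asymp\rho$ and $\nabla\alpha^\pm=O(\lambda^5\rho)$. Since $e^u-1-ue^u\le-u^2/4$ for $|u|\le1/2$, equation (20) gives

$$(\partial_t-\mathcal L)y_k\le-c\rho w_k^2+O(\lambda^7\rho). \tag{21}$$

Taking a difference in (20) gives

$$\dot w_k=\alpha_k^+(e^{v_k}-1)+\alpha_k^-(e^{-v_{k-1}}-1)+O(\lambda^{10}\rho)=\alpha_k^+v_k-\alpha_k^-v_{k-1}+O(\lambda^{10}\rho).$$

Taking one more difference, and using the bound on $\nabla\alpha^\pm$, we obtain

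$$(\partial_t-\mathcal L)w_k=O(\lambda^{10}\rho),\qquad (\partial_t-\mathcal L)v_k=O(\lambda^{10}\rho). \tag{22}$$

For any sequence $f$,

$$(\partial_t-\mathcal L)f_k^2\le2f_k(\partial_t-\mathcal L)f_k-\alpha_k^+(\nabla f_k)^2. \tag{23}$$

Let $Q$ be the left side of the inequality in which contact occurs. At the contact site $\mathcal LQ\le0$ and $\dot Q\ge0$.

At a contact in (A2), we have $w_k^2\ge\lambda^6/2$, because $y_k\le0$. Then (21)–(23) give

$$(\partial_t-\mathcal L)Q\le\rho\big(O(\lambda^7)-c\lambda^6/\log N\big)\le-T_k.$$

At a contact in (A3), we have $v_k^2\ge\lambda^{10}$, by (13). Then (22) and (23) give

$$(\partial_t-\mathcal L)Q\le\rho\big(O(\lambda^5)-c\lambda^4\big)\le-T_k.$$

Both are contradictions.

### 6.7. The barriers are not reached

*No contact in (A5).* Suppose that $\tau_k=\sigma_k$, where $\sigma$ is $\sigma^{(1)}$ or $\sigma^{(2)}$. Both barriers are negative for $k\le k_1$, since $(1+\eta)I(z_1)>s$. For $k\ge k_+-N^{0.7}$, (A6) and (9) give $\tau_k>\sigma_k^{(1)}>\sigma_k^{(2)}$. So $k$ is interior.

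Put $\theta=\nabla\sigma_k$. Then $\theta\le\lambda^7$ and $\kappa_k\nu_k\theta^2\ge(1+\eta)^2$. The contact gives $h_k\ge\theta$ and $h_{k-1}\le\theta(1+O(1/N))$. It also gives

$$T_{k+i}\le T_ke^{-(1-o(1))\theta i}\qquad(0\le i\le N^{0.6}).$$

Each remaining term of $U_k$ is at most $T_ke^{-cN^{0.1}}$. Hence $U_k\le(1+o(1))T_k/\theta$. By (16) and (17),

$$\dot\tau_k\ge T_k\big[(1-o(1))\kappa_k\nu_k\theta^2-1-o(1)\big]\ge\eta T_k.$$

On the other hand, $\dot\sigma^{(1)}_k=0$, and at a contact with $\sigma^{(2)}$ we have $\dot\sigma_k^{(2)}=1/(1+t)\le T_k/N$. So $\tau_k-\sigma_k$ has left derivative at least $\eta T_k/2$. This is impossible when it first falls to zero.

*No contact in (A4).* Suppose that $\tau_k=\sigma_k^{(0)}$, so that $k\ge1$. A first contact requires $\dot\tau_k\ge N^{-2}/t_*$.

If $k\ge k_0-N^{0.6}$, then $\sigma_k^{(0)}=(s+\eta+o(1))\sqrt N$. By (11) and (15),

$$\dot\tau_k\le d_k=O(NT_k)\le N^{-2}/(2t_*),$$

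a contradiction. For smaller $k$, the contact gives

$$h_k\le\theta_k,\qquad h_{k-1}\ge\theta_{k-1}\ge\theta_k\big(1-O(N^{-0.55})\big). \tag{24}$$

Suppose next that $k_1-2N^{0.6}\le k<k_0-N^{0.6}$. Put $\bar\theta=\theta_{\max(k,k_1)}$, so that

$$\theta_k\le\bar\theta=(1-\eta+o(1))h_k^*.$$

By (A4), $T_{k+i}\ge T_ke^{-(1+o(1))\bar\theta i}$ for $0\le i\le N^{0.6}$. Hence $U_k\ge(1-o(1))T_k/\bar\theta$. Apply (16) and (17) with $\theta=\theta_k$, and use (24):

$$\frac{\dot\tau_k}{(1-e^{-\theta_k})T_k}\le(1+o(1))\kappa_k\nu_k\bar\theta-\frac{1-o(1)}{\bar\theta}+O(N^{0.45})=\frac{(1-\eta)^2-1+o(1)}{\bar\theta}<0.$$

This is again a contradiction.

Finally, suppose that $k<k_1-2N^{0.6}$. By (7), all but $3N^{-2}$ of the mass lies at least $N^{0.6}-1$ sites above $k$. Thus $b_{k-1}=(N-k+1)x+o(1)$, while $d_k\le k(1-x)$. It follows that

$$b_{k-1}-d_k\ge Nx-k-o(1)\ge N^{0.6}-2.$$

By (11) and (24),

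$$\dot\tau_k\le d_k\theta_k-b_{k-1}\theta_{k-1}\le\theta_k\big(-N^{0.6}+O(N^{0.45})\big)<0,$$

a contradiction.

No contact can occur. This proves the main estimate, and with it the theorem. ∎
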